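# Oscillation of an iteration with vanishing weights for equilibrium, zero point and fixed point problems in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Juagwon and Phuengrattana proposed an iteration in Hadamard spaces whose extragradient step carries weights $\alpha_n\to0$. We determine limits on how uniform its Δ-convergence can be, by following the passages of the iterates between two convex sets at distance $\varepsilon$, for a start within distance 1 of a solution. Consider the common minimization of two convex functions, with the other parameters constant. If $\alpha_n$ is nonincreasing, $n\alpha_n$ is nondecreasing and $\alpha_n=O(1/\log n)$, then the number of passages is uniformly bounded exactly when $\sum_{k\le n}\alpha_k=O(n\alpha_n)$. Its worst-case order is then $\varepsilon^{-2}$. The weights $1/(2n+1)$ of their experiments fail this test. For these weights, $\varepsilon\le1/4$ and large $m$, we construct Euclidean examples in which the iterates visit both sets in every window $[n,2^n]$, from $n=m$ up to the number obtained by applying the tower function about $\varepsilon^{-2}$ times to $m$. An upper bound of the same form holds in every Hadamard space for the full scheme with a monotone bifunction, under explicit bounds on the parameters.

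**Keywords:** Equilibrium problem · Δ-convergence · Metastability · Fluctuation bound · Hadamard spaces

**Mathematics Subject Classification** 47H09 · 47J25 · 90C25

## 1 Introduction

Let $K$ be a nonempty closed convex subset of a Hadamard space $X$, and let $f:K\times K\to\mathbb R$. We write $EP(f,K)$ for the set of equilibrium points, that is, of those $x\in K$ with $f(x,y)\ge0$ for every $y\in K$. Quoc et al. (2008) approximated such points by an extragradient method, which Khatibzadeh and Mohebbi (2019) carried over to Hadamard spaces. Moharami and Eskandani (2020) combined it with the resolvents of monotone operators $A_1,\dots,A_N$. Juagwon and Phuengrattana (2023) added a nonexpansive mapping $T:K\to K$ and studied the scheme

$$
\begin{cases}
z_n=J^{A_N}_{\gamma_n^N}\circ\cdots\circ J^{A_1}_{\gamma_n^1}x_n,\\
y_n=\operatorname{argmin}_{y\in K}\{f(z_n,y)+\frac1{2\lambda_n}d(z_n,y)^2\},\\
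w_n=\operatorname{argmin}_{y\in K}\{f(y_n,y)+\frac1{2\lambda_n}d(z_n,y)^2\},\\
v_n=\beta_nx_n\oplus(1-\beta_n)Tz_n,\\
x_{n+1}=\alpha_nw_n\oplus(1-\alpha_n)Tv_n .
\end{cases}\tag{1.1}
$$

Their main theorem asserts Δ-convergence to a point of $\Theta=F(T)\cap EP(f,K)\cap\bigcap_iA_i^{-1}(0)$, where $F(T)$ is the fixed point set. Its distinctive hypothesis is that $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Their experiments use $\alpha_n=1/(2n+1)$ and a bifunction of the form $\varphi(y)-\varphi(x)$.

A convergence theorem can be strengthened by a bound on the number of fluctuations. Failing that, one asks for a rate of metastability in the sense of Tao (2008), which bounds the wait for a long window without fluctuation. Kohlenbach and Safarik (2014) compare these notions. For linear ergodic averages the number of $\varepsilon$-fluctuations is $O(\varepsilon^{-2})$ (Jones et al. 1998).

For Fejér monotone sequences, Kohlenbach et al. (2018) obtained rates of metastability under total boundedness. The continuous-time rates of Freund and Pischke (2026) need compactness or regularity, and the rates of Després and Pischke (2026) for equilibrium problems need strong quasiconvexity. Without such hypotheses, the closest result we know is Kohlenbach's (2012) rate for Baillon's weak ergodic theorem in Hilbert space. Minimization with a vanishing second term has been studied qualitatively by Cabot (2005) and by Attouch and Czarnecki (2010).

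In this paper we show that the weights decide which strengthening is available for (1.1). Let $g(n)\ge2^n$ be nondecreasing, let $g^{(k)}$ be its $k$th iterate, and put
$$g^*(n)=g^{(n)}(n).$$

- For two convex functions, constant parameters and weights as in the abstract, Theorem 3.5 characterizes the weights that admit a uniform fluctuation bound. Such weights give a rate of metastability $g^{(O(\varepsilon^{-2}))}$.
- For monotone problems satisfying Assumption 2.4, and windows of total weight at least 1, Theorem 3.6 gives the rate $(g^*)^{(O(\varepsilon^{-2}))}$ in every Hadamard space.
- For $\alpha_n=1/(2n+1)$, Theorem 3.7 shows that this nested iteration, with order $\varepsilon^{-2}$ repetitions, is already necessary for two convex functions on Euclidean spaces of unrestricted finite dimension.

The upper bounds rest on a finite version of Opial's (1967) argument, which uses the inductive means of Sturm (2003) in reverse order. We also use the suffix averaging device of Shamir and Zhang (2013). The slow turns through orthonormal vectors in the lower bound go back to Hundal (2004). Our proofs do not use the convergence theorem for (1.1).

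## 2 Preliminaries

We denote by $tx\oplus(1-t)y$ the point of the geodesic $[x,y]$ at distance $t\,d(x,y)$ from $y$. In a Hadamard space the metric is jointly convex, and
$$d(z,tx\oplus(1-t)y)^2\le t\,d(z,x)^2+(1-t)d(z,y)^2-t(1-t)d(x,y)^2,\tag{2.1}$$
$$d(x,u)^2+d(z,y)^2\le d(x,z)^2+d(z,u)^2+d(u,y)^2+d(y,x)^2;\tag{2.2}$$
see Bačák (2014) and Berg and Nikolaev (2008).

A bounded sequence Δ-converges to $x$ if $x$ is the asymptotic center of each of its subsequences. A closed convex set that contains a subsequence then contains $x$. This suggests the following terms.

**Definition 2.1** An *$\varepsilon$-pair* is a pair of closed convex sets $C,D\subset X$ with $\operatorname{dist}(C,D)\ge\varepsilon$. A sequence makes *$M$ crossings* if there are indices $i_1<j_1<\dots<i_M<j_M$ with $x_{i_k}\in C$ and $x_{j_k}\in D$.

A *window function* is a nondecreasing $g:\mathbb N\to\mathbb N$ with $g(n)\ge2^n$. The window $[n,g(n)]$ is *split* if the iterates with indices in it visit both $C$ and $D$.

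A Δ-convergent sequence makes finitely many crossings of each pair. For bounded sequences in Hilbert space, this property is equivalent to weak convergence.

**Lemma 2.2** *Let $h:K\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and let $\mu>0$. Let $Px$ be the minimizer, and $\hat h(x)$ the minimum, of $2\mu h(u)+d(x,u)^2$ over $u\in K$. Then $P$ is nonexpansive, $\hat h$ is convex, and for $x,u,y\in K$,*
$$2\mu h(Px)+d(x,Px)^2+d(Px,u)^2\le2\mu h(u)+d(x,u)^2,\tag{2.3}$$
$$2\mu h(Px)+d(Px,y)^2\le d(x,y)^2+\hat h(y).\tag{2.4}$$

*Proof* All but (2.4) is standard (Bačák 2014). For (2.4), add (2.3) to (2.2) with $z=Px$, and minimize over $u$. □

Monotone operators take values in the dual space of Kakavandi and Amini (2010). The range condition says that all resolvents are defined on the whole of $X$. We need only the following facts.

**Lemma 2.3** (Khatibzadeh and Ranjbar 2017) *Let $A$ be monotone and satisfy the range condition. Then $J_\gamma=J^A_\gamma:X\to D(A)$ is nonexpansive, with fixed point set $A^{-1}(0)$. For $p\in A^{-1}(0)$ and $0<\gamma\le\mu$,*
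$$d(x,J_\gamma x)^2\le d(x,p)^2-d(J_\gamma x,p)^2,\qquad d(J_\gamma x,J_\mu x)^2\le\tfrac{\mu-\gamma}{\mu+\gamma}\,d(x,J_\mu x)^2 .$$
*The resolvents of a subdifferential are the proximal mappings of Lemma 2.2.*

The second inequality, the triangle inequality and $1-\sqrt t\ge(1-t)/2$ give
$$\tfrac12d(x,J_\gamma x)\le d(x,J_\mu x)\le\tfrac{2\mu}{\gamma}d(x,J_\gamma x).\tag{2.5}$$

Throughout, $x_1\in K$ and there is $p\in\Theta$ with $d(x_1,p)\le1$. We put $B=\{x\in K:d(x,p)\le1\}$ and consider two classes of problems.

**Assumption 2.4** (monotone problems)

1. Each $A_i$ is monotone and satisfies the range condition, $D(A_N)\subset K$, and $T$ is nonexpansive.
2. Each $f(x,\cdot)$ is convex and lower semicontinuous, and $f(x,y)+f(y,x)\le0$.
3. There are $c_1,c_2>0$ with $f(x,z)\le f(x,y)+f(y,z)+c_1d(x,y)^2+c_2d(y,z)^2$.
4. For some $\sigma\in(0,1/2]$ and all $n,i$,
$$0<\alpha_n\le1-\sigma,\quad \sigma\le\beta_n\le1-\sigma,\quad \sigma\le\gamma_n^i\le n/\sigma,\quad \sigma\le\lambda_n\le1/\sigma,\quad 2\lambda_n\max\{c_1,c_2\}\le1-\sigma .$$

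**Assumption 2.5** (minimization problems) We have $N=1$, $T=I$, $A_1=\partial\psi$ and $f(x,y)=\varphi(y)-\varphi(x)$. Here $\psi:K\to[0,\infty]$ and $\varphi:K\to[0,\infty)$ are convex, lower semicontinuous and vanish at $p$. The parameters $\beta_n=\beta\in(0,1)$, $\gamma_n^1=\gamma>0$ and $\lambda_n=\lambda>0$ are constant.

In a minimization problem, $z_n=P_\psi x_n$ and $y_n=w_n=P_\varphi z_n$, where $P_\psi$ and $P_\varphi$ are the proximal mappings of orders $\gamma$ and $\lambda$. This is a case of Corollary 3.5 of Juagwon and Phuengrattana (2023). It also satisfies Assumption 2.4 whenever $\sup\alpha_n<1$, since $c_1,c_2$ can be taken arbitrarily small.

## 3 Main results

We prove four lemmas and then the three theorems. For points $a_1,\dots,a_M$, define the *backward means* by
$$\bar a_M=a_M,\qquad \bar a_k=\tfrac1{M-k+1}a_k\oplus\tfrac{M-k}{M-k+1}\bar a_{k+1}.$$
They lie in every convex set containing the $a_k$. By induction, $(M-k)\,h(\bar a_{k+1})\le\sum_{l>k}h(a_l)$ for every convex function $h$.

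**Lemma 3.1** *Let $a_k,b_k\in B$ for $1\le k\le M$. For $k<M$ put*
$$\xi_k=d(b_k,\bar a_{k+1})^2-d(a_k,\bar a_{k+1})^2,\qquad \zeta_k=d(a_k,\bar b_{k+1})^2-d(b_{k-1},\bar b_{k+1})^2,$$
*with the convention $\zeta_1=0$. Then*
$$M^2d(\bar a_1,\bar b_1)^2\le16M+\sum_{k<M}(M-k)(\xi_k+\zeta_k).$$

*Proof* Three applications of (2.1) give
$$
\begin{aligned}
d(ta\oplus(1-t)u,\;tb\oplus(1-t)v)^2\le{}&(1-t)^2d(u,v)^2+t^2d(a,b)^2\\
&+t(1-t)\big[d(a,v)^2-d(b,v)^2+d(b,u)^2-d(a,u)^2\big].
\end{aligned}
$$
Put $W_k=(M-k+1)^2d(\bar a_k,\bar b_k)^2$, $D_k=d(b_k,\bar b_{k+1})^2$ and $D_0=4$. Taking $t=1/(M-k+1)$, we obtain
$$W_k\le W_{k+1}+4+(M-k)\big[d(a_k,\bar b_{k+1})^2-D_k+\xi_k\big].$$
All distances are at most 2, and $d(\bar b_k,\bar b_{k+1})\le2t$. Hence $d(a_k,\bar b_{k+1})^2\le D_{k-1}+8t+\zeta_k$, including for $k=1$. It follows that
$$W_k\le W_{k+1}+12+(M-k)(D_{k-1}-D_k+\xi_k+\zeta_k).$$
Now sum over $k<M$, using $W_M\le4$ and $\sum_{k<M}(M-k)(D_{k-1}-D_k)\le4(M-1)$. □

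**Lemma 3.2** *Consider a minimization problem with nonincreasing weights $\alpha_n\in(0,1)$ such that $\alpha_n=O(1/\log n)$. Define the convex functions $\Psi_n=(1-\beta)\hat\psi+\alpha_n\hat\varphi$, where the envelopes have orders $\gamma$ and $\lambda$. Then $x_n\in B$ and*
$$d(x_{n+1},y)^2\le d(x_n,y)^2+c\,\Psi_n(y)\quad(y\in K),\qquad \Psi_n(x_n)\le c/n,$$
*where $c$ depends only on $\beta$, $\alpha_1$ and $\sup_n\alpha_n\log(n+1)$.*

*Proof* The iterates stay in $B$ because $P_\psi$ and $P_\varphi$ are nonexpansive and fix $p$. Put
$$U_n=2\gamma\psi(z_n)+\beta d(x_n,z_n)^2,\qquad E_n=(1-\beta)U_n+\alpha_n\big[2\lambda\varphi(w_n)+d(v_n,w_n)^2\big].$$
Test the minima defining $\hat\psi$ and $\hat\varphi$ at $z_n$ and $w_n$. Since $d(v_n,z_n)=\beta d(x_n,z_n)$ and $d(x_{n+1},v_n)=\alpha_nd(v_n,w_n)$, we get
$$\Psi_n(v_n)\le E_n,\qquad \Psi_n(x_n)\le cE_n,\qquad d(x_{n+1},v_n)^2\le\alpha_nE_n.\tag{3.1}$$
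By (2.4) and (2.1),
$$
\begin{aligned}
d(v_n,y)^2&\le d(x_n,y)^2+(1-\beta)[\hat\psi(y)-U_n],\\
d(w_n,y)^2&\le d(x_n,y)^2+\hat\psi(y)+\hat\varphi(y)-2\lambda\varphi(w_n).
\end{aligned}
$$
One more use of (2.1) yields
$$d(x_{n+1},y)^2\le d(x_n,y)^2+\Big(1+\tfrac{\beta\alpha_n}{1-\beta}\Big)\Psi_n(y)-(1-\alpha_n)E_n.\tag{3.2}$$
This proves the first estimate. With $y=p$ it also gives $\sum E_n\le1/(1-\alpha_1)$.

Next take $y=v_m$ and sum (3.2) over the indices $m+1,\dots,n$. By (3.1), and since $\Psi_k\le\Psi_m$ for $k\ge m$,
$$\frac1{n-m}\sum_{k=m+1}^nE_k\le(1+c\alpha_m)E_m .$$
Let $H_j$ be the mean of $E_{n-j+1},\dots,E_n$. Put $J=\lceil n/2\rceil$. For $j<J$ we have $n-j\ge J$, so $H_j\le(1+c\alpha_J)E_{n-j}$. Since $(j+1)H_{j+1}=jH_j+E_{n-j}$, this implies $H_j\le(1+c\alpha_J/j)H_{j+1}$. Therefore
$$E_n=H_1\le e^{c\alpha_J(1+\log n)}H_J\le c/n,$$
and (3.1) gives the second estimate. □

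For monotone problems we use the residuals
$$\rho(u)=d(u,Tu)+\sum_id(u,J^{A_i}_\sigma u),\qquad \chi(u)=\inf_{u'\in K}\Big\{d(u,u')+\sup_k\max\{f(y_k,u'),0\}\Big\},$$
$$r_n=\rho(x_n)+d(x_n,z_n)+d(z_n,y_n)+d(y_n,w_n).$$
The function $\chi$ is convex on $K$. Put $\delta_n=d(x_n,p)^2-d(x_{n+1},p)^2$.

**Lemma 3.3** *Under Assumption 2.4, $x_n\in B$ and the following hold, with $c$ depending only on $\sigma$ and $N$.*

*(i) $\rho(x_n)^2+\alpha_nr_n^2\le c\delta_n$ and $\chi(x_n)\le cr_n$.*

*(ii) For $u\in B$,*
$$d(x_{n+1},u)\le d(x_n,u)+cn\rho(u)+\min\{\alpha_nr_n,\;c\sqrt{\chi(u)}\}.$$

*(iii) If $u,u'\in B$ and $\rho(u),\rho(u')\le\theta\le1$, then $\rho\le c\sqrt\theta$ on $[u,u']$.*

*Proof* (i) Apply (2.3) to $w_n$ with test point $u$, and to $y_n$ with test point $w_n$. Adding these and using item 3 of Assumption 2.4 gives the usual extragradient estimate
$$d(w_n,u)^2\le d(z_n,u)^2+2\lambda_nf(y_n,u)-\sigma\big[d(z_n,y_n)^2+d(y_n,w_n)^2\big]\quad(u\in K).\tag{3.3}$$
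Here $f(y_n,p)\le-f(p,y_n)\le0$. Let $z_n^0=x_n,\ z_n^1,\dots,z_n^N=z_n$ be the successive resolvent points. By Lemma 2.3, (2.1) and (3.3),
$$\delta_n\ge\sigma^2\sum_id(z_n^{i-1},z_n^i)^2+\sigma^3d(x_n,Tz_n)^2+\sigma\alpha_n\big[d(z_n,y_n)^2+d(y_n,w_n)^2\big].$$
In particular $x_n\in B$. Nonexpansiveness and (2.5) give
$$d(x_n,J_\sigma^{A_i}x_n)\le4d(x_n,z_n^{i-1})+2d(z_n^{i-1},z_n^i),\qquad d(x_n,Tx_n)\le d(x_n,Tz_n)+d(x_n,z_n).$$
The first inequality of (i) follows.

By (3.3) with $u=p$, all the points $z_k,y_k,w_k$ lie within distance $c$ of $p$. Monotonicity and (3.3) with $u=y_k$ then give
$$f(y_k,y_n)\le-f(y_n,y_k)\le\frac{d(z_n,y_k)^2-d(w_n,y_k)^2}{2\lambda_n}\le cr_n.$$
Taking $u'=y_n$ in the definition of $\chi$ proves the second inequality.

(ii) By nonexpansiveness and (2.5), both $d(z_n,u)$ and $d(Tv_n,u)$ are at most $d(x_n,u)+cn\rho(u)$. Clearly $d(w_n,u)\le d(z_n,u)+r_n$. For $\theta>\chi(u)$, choose $u'$ with $d(u,u')\le\theta$ and $f(y_n,u')\le\theta$. Then (3.3) gives
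$$d(w_n,u)\le d(z_n,u)+2\theta+\sqrt{2\theta/\sigma}.$$
The choice $u'=p$ shows that $\chi\le1$ on $B$. Now let $\theta\downarrow\chi(u)$ and use the convexity of $d(\cdot,u)$.

(iii) Let $S$ be $T$ or one of the $J^{A_i}_\sigma$. Put $v=tu\oplus(1-t)u'$ and $L=d(u,u')\le2$. By (2.1),
$$d(Sv,v)^2\le t((1-t)L+\theta)^2+(1-t)(tL+\theta)^2-t(1-t)L^2\le3\theta.\qquad□$$

The last lemma supplies the examples. The function $\psi$ repeatedly brings the iterate to one fixed direction. Each time, $\varphi$ carries it away along the same track, and $\psi$ removes it from the track one station earlier than before.

**Lemma 3.4** *Fix $\beta,\gamma,\lambda$ and weights $\alpha_n\in(0,1)$. There is $M_0$, depending only on $\beta$ and $\alpha_1$, with the following property. Let $M_1,\dots,M_Q\ge M_0$ be integers, and put $L_i=\lfloor\exp\exp(M_i^5)\rfloor$. Let*
$$I_{i,k}=[t_{i,k},L_it_{i,k}]\qquad(1\le i\le Q,\ 1\le k\le M_i,\ t_{i,k}\in\mathbb N)$$
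*be disjoint intervals that increase in the lexicographic order. Suppose that $\omega\le n\alpha_n\le2\omega$ on their union, for some $\omega\ge\alpha_1$.*

*Then there are a minimization problem in a Euclidean space and a unit vector $u$ such that every $I_{i,k}$ contains indices $n<n'$ with*
$$\langle x_n,u\rangle\le\eta,\qquad\langle x_{n'},u\rangle\ge Q^{-1/2}-\eta,\qquad\text{where }\eta=24\sum_iM_i^{-1}.$$
*If only the intervals $I_{i,1}$ are prescribed, the conclusion holds for them with no condition on the weights.*

*Proof* We call the intervals with a given $i$ the *$i$th block*. Within it we write $M=M_i$ and $\Lambda=M^7$.

*Step 1: turns.* Let $e,e'$ be distinct vectors of an orthonormal basis. Put $\vartheta=\pi/(2M^3)$ and
$$\tau_j=\cos(j\vartheta)e+\sin(j\vartheta)e',\qquad\nu_j=\sin(j\vartheta)e-\cos(j\vartheta)e'.$$
The *turn* $e\to e'$ consists of $M^3$ *pushes*. The $j$th push has normal $\nu_j$. It leads from $\varrho\tau_{j-1}$ along a segment to $\varrho\cos\vartheta\,\tau_j$, which is the projection of that point onto $\nu_j^\perp$. We have $\langle x,\nu_j\rangle\le0$ in each of two cases:

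- (a) $x$ is a nonnegative combination of $\tau_j,\dots,\tau_{M^3}$;
- (b) $x$ has nonnegative coordinates and $\langle x,e\rangle=0$.

*Step 2: the route.* Take an orthonormal basis consisting of $e_1,\dots,e_{1+\sum M_i}$ and vectors $q_{i,j}$ with $0\le j\le M_i$. Let $K$ be the whole space, $p=0$ and $x_1=e_1$. If $I_{i,k}$ is the $l$th interval overall, its *excursion* is the sequence of turns
$$e_l\to q_{i,0}\to q_{i,1}\to\dots\to q_{i,M-k+1}\to e_{l+1}.$$
The first and last turns are *$\psi$-turns*, and the others are *$\varphi$-turns*. The starting vector of a $\psi$-turn never occurs again on the route. The $\varphi$-turns of a block are shared by its excursions, and we number their pushes $r=1,\dots,M^4$ in order.

*Step 3: the schedule and the functions.* The excursion starts at time $t_{i,k}$, and its pushes run consecutively.

- A $\psi$-push starting at time $t$ occupies $[t,\Lambda t)$ and has coefficient $\mu=M/(\Lambda t)$.
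- The $r$th $\varphi$-push, when started at time $t$, occupies $[t,2^{\Lambda^{r+1}}t)$. Its coefficient is $\mu_r=M/(\omega\Lambda^{r+1})$, which does not depend on $t$.

For large $M_0$, all coefficients are at most 1. An excursion multiplies the time by at most $\exp(\Lambda^{M^4+2})\le L_i$, so it fits in its interval. A block contains at most $3M^5$ runs of pushes. Define
$$\gamma\psi(x)=\sum_{\psi\text{-pushes}}\frac\mu2\langle x,\nu\rangle_+^2,\qquad\lambda\varphi(x)=\sum_{\varphi\text{-pushes}}\frac\mu2\langle x,\nu\rangle_+^2,$$
where each $\varphi$-push is counted once. Both functions are convex, nonnegative and zero at the origin. The iteration is $x_{n+1}=S_nx_n$, with the nonexpansive mapping
$$S_n=\alpha_nP_\varphi P_\psi+(1-\alpha_n)(\beta I+(1-\beta)P_\psi).$$

*Step 4: a reference sequence.* We define points $\tilde x_n,\tilde z_n,\tilde w_n$ on the route, with $\tilde x_1=e_1$. Outside the excursions all three equal the current multiple of $e_l$.

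During a push with endpoint $y$, normal $\nu$ and coefficient $\mu$, write $\tilde x_n=y+s_n\nu$ with $s_n\ge0$.

- For a $\psi$-push, set $\tilde z_n=\tilde w_n=y+s_n\nu/(1+\mu)$.
- For a $\varphi$-push, set $\tilde z_n=\tilde x_n$ and $\tilde w_n=y+s_n\nu/(1+\mu)$.

Put $\tilde x_{n+1}=\alpha_n\tilde w_n+(1-\alpha_n)(\beta\tilde x_n+(1-\beta)\tilde z_n)$, except that at the end of a push we reset this point to $y$.

Each step multiplies $s_n$ by at most $1-(1-\beta)\mu/2$ in a $\psi$-push, and by at most $1-\alpha_n\mu_r/2$ in a $\varphi$-push. The sum of the $\alpha_n$ over a run of the $r$th $\varphi$-push lies between $\omega\Lambda^{r+1}/2$ and $2\omega\Lambda^{r+1}$. Hence each reset moves the point by at most $e^{-(1-\beta)M/4}$.

*Step 5: the errors.* Since $P_\psi=(I+\gamma\nabla\psi)^{-1}$ and $P_\varphi=(I+\lambda\nabla\varphi)^{-1}$ are nonexpansive, apart from resets we have
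$$\|S_n\tilde x_n-\tilde x_{n+1}\|\le\|\tilde z_n+\gamma\nabla\psi(\tilde z_n)-\tilde x_n\|+\alpha_n\|\tilde w_n+\lambda\nabla\varphi(\tilde w_n)-\tilde z_n\|.$$
The term of the running push cancels exactly. Any other push contributes at most its coefficient to the corresponding norm, because the route lies in the unit ball.

Consider the first norm. Finished $\psi$-pushes contribute nothing, by (a), (b) and Step 2. A $\psi$-push starting at time $t$ therefore contributes at most $t\mu=M/\Lambda$ in total over all times.

Consider the second norm. It vanishes outside the excursions, and pushes of other blocks never contribute to it.

- During the $r$th $\varphi$-push, the $\varphi$-pushes with smaller numbers contribute nothing, by (a) and (b). The error over the run is at most $2\omega\Lambda^{r+1}\sum_{r'>r}\mu_{r'}\le4M/\Lambda$.
- During a $\psi$-push, the weights sum to at most $2\omega\Lambda$. The error over the run is at most $2\omega\Lambda\sum_r\mu_r\le4M/\Lambda$.

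For large $M_0$, each run thus accounts for an error of at most $6M^{-6}$, including its reset. As the $S_n$ are nonexpansive,
$$\|x_n-\tilde x_n\|\le18\sum_iM_i^{-1}\quad\text{for all }n.$$
Each run multiplies $\varrho$ by $\cos\vartheta\ge1-2M^{-6}$, so $\varrho\ge1-6\sum_iM_i^{-1}$ throughout.

Take $u=Q^{-1/2}\sum_iq_{i,0}$. Then $\langle\tilde x_n,u\rangle=0$ at the start of each excursion, and $\langle\tilde x_n,u\rangle=\varrho Q^{-1/2}$ after its first turn. This proves the main assertion.

For the last assertion, use the excursions $e_i\to q_{i,0}\to e_{i+1}$ and $\varphi=0$. The second norm then vanishes, and the condition on the weights is not needed. □

We first identify the weights that allow a bound on the total number of crossings.

**Theorem 3.5** *Fix $\beta,\gamma,\lambda$. Let $\{\alpha_n\}\subset(0,1)$ be nonincreasing, with $\{n\alpha_n\}$ nondecreasing and $\alpha_n=O(1/\log n)$. Put*
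$$\kappa=\sup_n\frac{\alpha_1+\dots+\alpha_n}{n\alpha_n}.$$
*Let $V(\varepsilon)$ be the supremum of the number of crossings, over all minimization problems in all Hadamard spaces and all $\varepsilon$-pairs.*

*(i) If $\kappa<\infty$, then for $0<\varepsilon\le1/2$,*
$$\Big\lfloor\frac1{4\varepsilon^2}\Big\rfloor\le V(\varepsilon)\le\frac{c\kappa}{\varepsilon^2},$$
*where $c$ depends on the same data as in Lemma 3.2.*

*(ii) If $\kappa=\infty$, then $V(1/2)=\infty$, even for pairs of half-spaces in Euclidean spaces.*

*Proof* (i) For $t\le n$ we have $\Psi_t\le(\alpha_t/\alpha_n)\Psi_n$. Lemma 3.2 therefore gives
$$\sum_{t\le n}\Psi_t(x_n)\le\kappa n\Psi_n(x_n)\le c\kappa.\tag{3.4}$$
Given $M$ crossings, put $a_k=x_{i_k}$ and $b_k=x_{j_k}$. By Lemma 3.2 and the convexity of $\Psi_t$,
$$(M-k)\xi_k\le c\sum_{l>k}\ \sum_{i_k\le t<j_k}\Psi_t(a_l),\qquad(M-k)\zeta_k\le c\sum_{l>k}\ \sum_{j_{k-1}\le t<i_k}\Psi_t(b_l),$$
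the second for $k\ge2$. For fixed $l$, these time intervals are disjoint and precede $i_l$. By (3.4), the sum in Lemma 3.1 is at most $c\kappa M$. Since $\bar a_1\in C$ and $\bar b_1\in D$, we obtain $M^2\varepsilon^2\le(16+c\kappa)M$. As $\kappa\ge1$, this is the upper bound.

For the lower bound, use the last assertion of Lemma 3.4 with $Q=\lfloor1/(4\varepsilon^2)\rfloor$, and with the $M_i$ so large that $\eta\le\varepsilon/2$. Then $Q^{-1/2}\ge2\varepsilon$, so the iterates make $Q$ crossings of
$$C=\{x:\langle x,u\rangle\le\varepsilon/2\},\qquad D=\{x:\langle x,u\rangle\ge3\varepsilon/2\}.\tag{3.5}$$

(ii) Put $\omega_n=n\alpha_n$. Suppose that some integer $R\ge2$ satisfies $\omega_{Rt}>2\omega_t$ for every $t$. Then $\omega_k\le2^{-j}\omega_n$ whenever $k\le nR^{-j}$. Summing $\omega_k/k$ over the ranges $nR^{-j-1}<k\le nR^{-j}$ gives $\kappa\le2(1+\log R)$, a contradiction.

Hence for every $R$ there is $t$ such that $\omega_t\le\omega_n\le2\omega_t$ on $[t,Rt]$. Take $Q=1$, any $M_1\ge\max\{M_0,96\}$ and $R=(2L_1)^{M_1}$. Apply Lemma 3.4 with $t_{1,k}=(2L_1)^{k-1}t$. It gives $M_1$ crossings of the pair (3.5) with $\varepsilon=1/2$. □

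When crossings cannot be counted, the wait for a window that is not split can still be bounded.

**Theorem 3.6** *Under Assumption 2.4 there is $c_0$, depending only on $\sigma$ and $N$, with the following property. Let $0<\varepsilon\le1$ and let $m\ge c_0\varepsilon^{-2}$ be an integer. Let $g$ be a window function with $\sum_{k=n}^{g(n)-1}\alpha_k\ge1$ for all $n\ge m$. Then for every $\varepsilon$-pair there is $n$ with*
$$m\le n\le(g^*)^{(\lceil616\varepsilon^{-2}\rceil)}(m)$$
*such that $[n,g(n)]$ is not split.*

*Proof* Suppose that all these windows are split. Put $M=\lfloor154\varepsilon^{-2}\rfloor$, and take $c_0$ so large that $m\ge8M$ and $m$ exceeds the constants occurring below. Define
$$n_1=m,\qquad n_{k+1}=g^{(2n_k^{17})}(n_k),\qquad\theta_k=n_k^{-8}.$$
Since $g^*(n)\ge2n^{17}$ for large $n$, we have $n_{k+1}\le g^*(g^*(n_k))$. Thus $n_{2M+1}$ lies within the stated range.

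*Selection of times.* The interval $[n_k,n_{k+1})$ is a union of $n_k^{17}$ intervals of the form $[s,g(g(s)))$. As $\sum\delta_n\le1$, Lemma 3.3(i) shows that one of them, say $G_k$, satisfies
$$\sum_{n\in G_k}\big(\rho(x_n)^2+\alpha_nr_n^2\big)\le\theta_k^2 .$$
Call $n\in G_k$ *good* if $r_n\le\theta_k$. Then:

- $\rho(x_n)\le\theta_k$ for every $n\in G_k$;
- the sum of $\alpha_nr_n$ over the times of $G_k$ that are not good is at most $\theta_k$;
- $[g(s),g(g(s)))$ contains a good time, because its total weight is at least 1.

Choose $i_k,j_k\in[s,g(s)]$ with $x_{i_k}\in C$ and $x_{j_k}\in D$. Let $i_k'\ge i_k$ and $j_k'\ge j_k$ be the first good times from these indices on. Among $k=1,\dots,2M$, at least $M$ stages have the same order of $i_k$ and $j_k$. Keep $M$ of them and renumber. After exchanging $C$ and $D$ if necessary, we have $i_k\le j_k$, and hence $i'_k\le j'_k$.

*Residuals of means.* Choose one iterate $u_k$ with index in each $G_k$. We have $n_{k+1}\ge2^{n_k}$, so $c\sqrt{\theta_{k+1}}\le\theta_k$. Backward induction with Lemma 3.3(iii) then gives $\rho(\bar u_k)\le c\sqrt{\theta_k}$. If all the chosen indices are good, Lemma 3.3(i) and convexity also give $\chi(\bar u_k)\le c\theta_k$.

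Now sum Lemma 3.3(ii), with $u=\bar u_{k+1}$, over an interval of times below $n_{k+1}$. The distance from the iterate to $\bar u_{k+1}$ increases by at most $cn_{k+1}^{-2}+\theta_k\le2/m$ in either of these cases:

- (a) all the chosen indices are good;
- (b) the interval lies in $G_k$ and contains no good time.

The squared distance then increases by at most $8/m\le1/M$.

*Conclusion.* Apply Lemma 3.1 to each of the three families
$$(a_k,b_k)=(x_{i_k},x_{i_k'}),\qquad(x_{i'_k},x_{j_k'}),\qquad(x_{j_k},x_{j_k'}).$$
In all three, the $b_k$ have good indices, so $\zeta_k\le1/M$ by (a). Also $\xi_k\le1/M$, by (a) for the second family and by (b) for the other two. Hence $d(\bar a_1,\bar b_1)\le\sqrt{17/M}$ for each family.

The mean of the $x_{i_k}$ lies in $C$, and the mean of the $x_{j_k}$ lies in $D$. The triangle inequality gives $\varepsilon\le3\sqrt{17/M}$. So $M\le153\varepsilon^{-2}$, contrary to the choice of $M$. □

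For harmonic weights, only the constant 616 in this bound can be improved.

**Theorem 3.7** *Let $\alpha_n=1/(2n+1)$, fix $\beta,\gamma,\lambda$, and let $0<\varepsilon\le1/4$. There is $m_0=m_0(\varepsilon,\beta)$ with the following property. For every window function $g$ and every $m\ge m_0$, there are a minimization problem in a Euclidean space and an $\varepsilon$-pair of half-spaces such that $[n,g(n)]$ is split whenever*
$$m\le n\le(g^*)^{(\lceil\varepsilon^{-2}/20\rceil)}(m).$$

*Proof* Put $\tilde g(n)=\lfloor\sqrt{g(n)}\rfloor$. For large $n$, uniformly in $g$, we have $\tilde g(n)\ge(n+1)^2$. Consequently $\tilde g(\tilde g(n))\ge g(n)$.

Let $Q=\lfloor1/(4\varepsilon^2)\rfloor$ and $M(s)=\lfloor(\log\log s)^{1/6}\rfloor$. Define
$$s_1=m,\qquad M_i=M(s_i),\qquad s_{i+1}=\tilde g^{(M_i)}(s_i),\qquad t_{i,k}=\tilde g^{(k-1)}(s_i).$$
For large $m_0$ we have $M_i\ge\max\{M_0,6\}$, $L_i\le s_i$ and $\eta\le\varepsilon/2$. In lexicographic order, each time $t$ in this list is followed by $t'=\tilde g(t)>t^2$, and its interval lies in $[t,t^2]$. Also $1/3\le n\alpha_n\le1/2$.

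Lemma 3.4 therefore applies with $\omega=1/3$. In each of the intervals, the iterates visit both half-spaces (3.5).

The window at $n=m$ contains the first interval. If $t<n\le t'$ for consecutive times $t,t'$, then $[t',t'^2]\subset[n,g(t)]\subset[n,g(n)]$. Hence every window with $m\le n\le s_Q$ is split.

It remains to estimate $s_Q$. We have $s_{i+1}\ge g^{(3)}(s_i)\ge2^{2^{2^{s_i}}}$, so $M_{i+1}\ge2s_i$ for large $m_0$. Therefore
$$s_{i+2}\ge\tilde g^{(2s_i)}(s_i)\ge g^*(s_i).$$
Finally, $Q\ge4$ gives $\lfloor(Q-1)/2\rfloor\ge Q/4\ge\varepsilon^{-2}/20$. □

For comparison, the weights of Theorem 3.5(i) need no nested iteration.

**Corollary 3.8** *In the setting of Theorem 3.5(i), let $g$ be a window function and $m\in\mathbb N$. For every $\varepsilon$-pair, some window $[n,g(n)]$ with $m\le n\le g^{(4V(\varepsilon)+2)}(m)$ is not split.*

*Proof* The windows starting at $g^{(2l)}(m)$, for $0\le l\le2V(\varepsilon)+1$, are disjoint. If all were split, choosing a point of $C$ and a point of $D$ alternately would give $V(\varepsilon)+1$ crossings. □

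## 4 Examples

We apply the results to specific weights, for minimization problems with fixed $\beta,\gamma,\lambda$.

**Example 4.1** Let $\alpha_n=(2n+1)^{-s}$ with $0<s\le1$. All these weights satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$, as well as the hypotheses of Theorem 3.5.

For $s<1$, comparison with an integral gives $\kappa\le3/(2(1-s))$. For $s=1$ we have $\kappa=\infty$, and the window condition of Theorem 3.6 holds for $m\ge6$. Take $g(n)=2^n$, so that $g^*(n)$ is a tower of $n$ twos topped by $n$. For $\varepsilon\le1/4$ and large $m$, the worst cases are as follows.

| Weights | Number of crossings | First window from $m$ on that is not split |
|---|---|---|
| $0<s<1$ | of order $\varepsilon^{-2}$ | at most $g^{(O(\varepsilon^{-2}))}(m)$ |
| $s=1$ | unbounded | between $(g^*)^{(\lceil\varepsilon^{-2}/20\rceil)}(m)$ and $(g^*)^{(\lceil616\varepsilon^{-2}\rceil)}(m)$ |

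At $\varepsilon=1/4$, the wait for $s<1$ is bounded by a tower over $m$ whose height does not depend on $m$. For $s=1$ it can exceed a tower of height $m$.

**Example 4.2** Let $\alpha_n=\log(n+2)/(2n+1)$. The hypotheses of Theorem 3.5 hold, and $\sum_{k\le n}\alpha_k$ has order $\log^2n$. So $\kappa=\infty$ and the number of crossings is unbounded, although $n\alpha_n\to\infty$.

**Remark 4.3** The dimension in Lemma 3.4 grows with the number of crossings, and we claim no lower bound in a fixed dimension. Theorem 3.5 concerns one operator and constant $\beta,\gamma,\lambda$, and we do not know whether its dependence on $\kappa$ is optimal. Theorem 3.6 allows several operators and variable parameters, but requires $f$ to be monotone rather than merely pseudo-monotone.
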